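# A Short Proof of the Dynamic Regret Bound for Online Active Self-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier deployed in a drifting environment has to keep learning, although few of its inputs can be labeled. Zhou et al. (2022) introduced Online Self-Adaptive Mirror Descent (OSAMD) for this task. They bounded its dynamic regret by $O(T^{2/3})$ on separable data and by $O(T^{2/3}+\alpha^*T)$ in general. We give a short, self-contained proof of both bounds, based on two observations. First, when the pseudolabel is correct, the two updates of the student return the same point. Second, the Moreau envelope of the excess risk is a potential that pays for the dynamic regret round by round. No decomposition of gradient errors and no partition of the horizon is needed. The explicit bounds are term by term no larger than the original ones, and they hold without Lipschitz gradients.

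## 1 Introduction

The data seen by a deployed model drift away from its training data, and fresh labels are costly. A spam filter, for example, faces messages that change every week, while users report only a few of them. Zhou et al. (2022) formalized this situation as Online Active Continual Adaptation (OACA). Their algorithm, OSAMD, pairs a teacher, which occasionally queries labels, with a student, which trains on the teacher's pseudolabels. Their main theorem gives the student a dynamic regret of order $V_T^{1/3}T^{2/3}$, where $V_T$ is the total drift.

The original proof has four stages:

- It counts the errors of the teacher.
- It uses smoothness to control a gradient bias, which arises because the decision depends on the current input.
- It splits the linearized regret into four terms to obtain a path-length bound.
- It converts that bound into one involving $V_T$ by cutting time into blocks, referring to Zhang et al. (2020) for the details.

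We know of no later proof of the theorem.

We keep the first stage, in condensed form, and replace the others. On a round with a correct pseudolabel, the student simply takes one proximal step on the true loss. Any other round can be charged a constant. This gives a one-step inequality in function values. We apply it with the proximal point of the current risk as the comparator, and the result telescopes. Moreau envelopes are established potentials in stochastic and online optimization (Davis and Drusvyatskiy, 2019; Cai et al., 2025). Here the envelope also absorbs the drift. Appendix A discusses earlier work in more detail.

**Our contributions**

1. We replace the gradient-bias lemma and the four-term decomposition by a two-case argument that does not use smoothness.
2. We replace the path-length bound and the blocking argument by a single potential.
3. We obtain Theorems 1 and 4 of Zhou et al. from one proof, for every stepsize $\eta>0$ and with smaller bounds.

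## 2 Preliminaries

We need one inequality for mirror steps and one for changes of distribution.

### 2.1 Mirror Descent

Let $\mathcal K\subset\mathbb R^n$ be compact and convex. Let $\mathcal R$ be differentiable and $1$-strongly convex on $\mathcal K$ for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Its Bregman divergence is
$$D_{\mathcal R}(a,b):=\mathcal R(a)-\mathcal R(b)-\langle\nabla\mathcal R(b),a-b\rangle\ \ge\ \tfrac12\|a-b\|^2 .$$

For a convex differentiable $\phi$ and $z\in\mathcal K$, the function $\phi+D_{\mathcal R}(\cdot,z)$ has a unique minimizer $z^+$ over $\mathcal K$. It is characterized by first-order optimality:
$$\langle\nabla\phi(z^+)+\nabla\mathcal R(z^+)-\nabla\mathcal R(z),\,u-z^+\rangle\ge0\qquad\text{for all }u\in\mathcal K.\tag{1}$$
Expanding the definition of $D_{\mathcal R}$ gives
$$\langle\nabla\mathcal R(z^+)-\nabla\mathcal R(z),u-z^+\rangle=D_{\mathcal R}(u,z)-D_{\mathcal R}(u,z^+)-D_{\mathcal R}(z^+,z).$$
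Together with (1) and the convexity of $\phi$, this yields the usual three-point inequality (Chen and Teboulle, 1993):
$$D_{\mathcal R}(u,z^+)-D_{\mathcal R}(u,z)\le\phi(u)-\phi(z^+)-\tfrac12\|z^+-z\|^2 .\tag{2}$$

### 2.2 Domain Shift

Shift is measured by the total variation distance $d_{\rm TV}(P,Q):=\sup_E|P(E)-Q(E)|$. If $|g|\le F$, then
$$|\mathbb E_Pg-\mathbb E_Qg|\le F\int|dP-dQ|=2F\,d_{\rm TV}(P,Q).\tag{3}$$

## 3 The Online Active Continual Adaptation Problem

This section recalls the model of Zhou et al., in their notation.

### 3.1 Problem Formulation

Distributions $P_1,\dots,P_T$ on $\mathcal X\times\{-1,1\}$ are fixed in advance. In round $t$, a pair $(x_t,y_t)\sim P_t$ is drawn independently of the past. The learner sees $x_t$, picks $w_t\in\mathcal K$, and may then ask for $y_t$. Given a score function $H$ and a loss $f$, write
$$H_t(w)=H(w;x_t),\qquad f_t(w)=f(w;x_t,y_t),\qquad l_t(w)=\mathbb E_{(x,y)\sim P_t}f(w;x,y).$$
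Let $w_t^*$ minimize the risk $l_t$ over $\mathcal K$. The learner's performance is measured by
$$\text{D-Regret}:=\mathbb E\sum_{t=1}^T\big(l_t(w_t)-l_t(w_t^*)\big).$$

### 3.2 Assumptions

**Assumption 1 (Continual Domain Shift).** $\sum_{t<T}d_{\rm TV}(P_t,P_{t+1})\le V_T$.

**Assumption 2 (Separation).** There are $R>0$ and $v_1,\dots,v_T\in\mathcal K$ such that $\mathbb E\max\{0,R-y_tH_t(v_t)\}\le\alpha^*$ for every $t$, and $\sum_{t<T}\|v_{t+1}-v_t\|\le C_T$.

**Assumption 3 (Convexity).** For all $x,y$, the functions $f(\cdot\,;x,y)$ and $-yH(\cdot\,;x)$ are convex.

**Assumption 4 (Bounded Gradients).** These functions are differentiable, and their gradients have dual norm at most $G$.

**Assumption 5 (Boundedness).** The diameter of $\mathcal K$ is at most $D$, and $|f|\le F$.

**Assumption 6 (Regularizer).** $D_{\mathcal R}(a,z)-D_{\mathcal R}(b,z)\le\gamma\|a-b\|$ for all $a,b,z\in\mathcal K$.

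Zhou et al. impose Assumption 6 in their Lemma 1. Taking $b=z$ shows that $D_{\mathcal R}\le\gamma D$ on $\mathcal K\times\mathcal K$. They also require $\nabla f$ to be $L$-Lipschitz, which we do not.

## 4 The Online Self-Adaptive Mirror Descent Algorithm

OSAMD maintains a teacher $\theta_t$ and a student $\hat w_t$. Its inputs are $\theta_1,\hat w_1\in\mathcal K$, a stepsize $\eta>0$, and a query parameter $0<\sigma\le R$. Round $t$ has four steps.

1. **Pseudolabel.** Set $\hat y_t=\operatorname{sign}H_t(\theta_t)$, breaking ties in any fixed way.
2. **Self-adaptation.** Play
$$w_t=\arg\min_{w\in\mathcal K}\ \eta f(w;x_t,\hat y_t)+D_{\mathcal R}(w,\hat w_t).$$
3. **Active query.** Draw $Z_t\sim\mathrm{Bernoulli}\big(\sigma/(\sigma+|H_t(\theta_t)|)\big)$. If $Z_t=0$, set $\tilde y_t=\hat y_t$ and $\theta_{t+1}=\theta_t$. If $Z_t=1$, query the label, set $\tilde y_t=y_t$, and let
$$\theta_{t+1}=\arg\min_{\theta\in\mathcal K}\ -\tau_t\langle y_t\nabla H_t(\theta_t),\theta\rangle+D_{\mathcal R}(\theta,\theta_t).$$
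4. **Student update.** Set
$$\hat w_{t+1}=\arg\min_{w\in\mathcal K}\ \eta\langle\nabla f(w_t;x_t,\tilde y_t),w\rangle+D_{\mathcal R}(w,\hat w_t).$$

With $h_t:=\max\{0,\sigma-y_tH_t(\theta_t)\}$, the teacher's stepsize follows one of two rules:
$$\text{(S)}\quad\tau_t=\frac{h_t}{\|\nabla H_t(\theta_t)\|_*^2},\qquad\qquad\text{(G)}\quad\tau_t=\min\Big\{\frac{\sigma}{G^2},\ \frac{h_t}{\|\nabla H_t(\theta_t)\|_*^2}\Big\}.$$
Rule (S) is used only in the separable case $\alpha^*=0$, and rule (G) in general. We read $0/0=0$ and $h/0=\infty$ for $h>0$. Under (S), a zero gradient makes $\theta_t$ a maximizer of $y_tH_t$, which forces $h_t=0$ almost surely.

## 5 Theoretical Analysis

We first state one lemma for the teacher and one for the student, then treat the separable and general cases. Assumptions 1–6 hold throughout. Put
$$M_t:=\mathbf 1_{\hat y_t\ne y_t},\qquad\epsilon_v:=D_{\mathcal R}(v_1,\theta_1).$$

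**Lemma 1 (Pseudolabel Errors).** *Under rule (G), and under rule (S) when $\alpha^*=0$,*
$$\mathbb E\sum_{t=1}^TM_t\le\frac{2G^2}{\sigma^2}\Big(\gamma C_T+\epsilon_v+\frac{\sigma}{G^2}T\alpha^*\Big).$$

**Lemma 2 (One Round of Self-Training).** *For every $u\in\mathcal K$ determined by the first $t-1$ rounds,*
$$\mathbb E[l_t(w_t)-l_t(u)]\le\frac1\eta\,\mathbb E\big[D_{\mathcal R}(u,\hat w_t)-D_{\mathcal R}(u,\hat w_{t+1})\big]+2GD\,\mathbb EM_t+2\eta G^2 .$$

Both lemmas are proved directly from (1) and (2) in Appendix B.

### 5.1 Separable Case

**Theorem 1 (Dynamic Regret).** *If $\alpha^*=0$, then OSAMD with rule (S) satisfies*
$$\text{D-Regret}\le\frac{4G^3D}{\sigma^2}(\gamma C_T+\epsilon_v)+2G^2\eta T+\frac{\gamma D}{\eta}+4\sqrt{\frac{\gamma DTFV_T}{\eta}} .$$

*Proof.* Let $r_t:=l_t-l_t(w_t^*)\ge0$ be the excess risk. Set $P_{T+1}:=P_T$ and $d_t:=d_{\rm TV}(P_t,P_{t+1})$. By (3), the risks $l_t$ and $l_{t+1}$ differ by at most $2Fd_t$ everywhere, and hence so do their minima. Thus $r_{t+1}\le r_t+4Fd_t$.

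Fix $\lambda>0$, write $B:=\gamma D/\eta$, and define the potential
$$\Phi_t:=\min_{u\in\mathcal K}\Big\{\lambda r_t(u)+\frac1\eta D_{\mathcal R}(u,\hat w_t)\Big\}.$$
Its unique minimizer $u_t$ is determined by the first $t-1$ rounds. Trying $u=w_t^*$ in $\Phi_t$ gives
$$0\le\lambda r_t(u_t)\le\Phi_t\le B.\tag{4}$$
Trying $u=u_t$ in $\Phi_{t+1}$ gives
$$\frac1\eta\big(D_{\mathcal R}(u_t,\hat w_t)-D_{\mathcal R}(u_t,\hat w_{t+1})\big)\le\Phi_t-\Phi_{t+1}+4\lambda Fd_t.\tag{5}$$

Since $r_t(w_t)=l_t(w_t)-l_t(u_t)+r_t(u_t)$, Lemma 2 with $u=u_t$, together with (4) and (5), yields
$$\mathbb E\,r_t(w_t)\le2GD\,\mathbb EM_t+2\eta G^2+\mathbb E[\Phi_t-\Phi_{t+1}]+4\lambda Fd_t+\frac B\lambda .$$
Sum over $t$. By (4), the potential terms contribute at most $B$. The last two terms contribute at most $4\lambda FV_T+BT/\lambda$, whose infimum over $\lambda>0$ is $4\sqrt{BTFV_T}$. The algorithm does not depend on $\lambda$, so
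$$\text{D-Regret}\le2GD\,\mathbb E\sum_{t=1}^TM_t+2G^2\eta T+\frac{\gamma D}\eta+4\sqrt{\frac{\gamma DTFV_T}{\eta}} .\tag{6}$$
Lemma 1 finishes the proof. ∎

### 5.2 General Case

The derivation of (6) used neither separability nor the choice of $\tau_t$, so no further work is needed.

**Theorem 2 (Regret Bound).** *For every $\alpha^*\ge0$, OSAMD with rule (G) satisfies*
$$\text{D-Regret}\le\frac{4G^3D}{\sigma^2}\Big(\gamma C_T+\epsilon_v+\frac{\sigma}{G^2}T\alpha^*\Big)+2G^2\eta T+\frac{\gamma D}{\eta}+4\sqrt{\frac{\gamma DTFV_T}{\eta}} .$$

*Proof.* Substitute Lemma 1 into (6). ∎

**Corollary 1.** *Let $V_T\ge T^{-1/2}$, as holds for any constant $V_T>0$ and large $T$. With $\eta=(V_T/T)^{1/3}$, both theorems give*
$$\text{D-Regret}=O\big(\sigma^{-2}(C_T+\epsilon_v)+V_T^{1/3}T^{2/3}+\sigma^{-1}\alpha^*T\big).$$

*Proof.* We have $1/\eta\le\eta T=\sqrt{TV_T/\eta}=V_T^{1/3}T^{2/3}$. ∎

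**Comparison with the original bounds.** Theorem 4 of Zhou et al. states the bound
$$\frac{4(\eta G^4+G^3D)}{\sigma^2}\Big(\gamma C_T+\epsilon_v+\frac{\sigma}{G^2}T\alpha^*\Big)+2(LD+G)^2\eta T+\frac{\epsilon_w+\gamma D}{\eta}+4\sqrt{\frac{\gamma DTFV_T}{\eta}},\tag{7}$$
where $\epsilon_w=D_{\mathcal R}(\hat w_1,w_1^*)$. Their Theorem 1 states the same bound with $\alpha^*=0$ under rule (S). Our bounds are (7) with the nonnegative quantities $\eta G^4$, $LD$ and $\epsilon_w$ deleted, so they imply both theorems.

**Remark.** In two places we follow the proofs of Zhou et al. rather than their printed statements. They print $\epsilon_v=D_{\mathcal R}(\theta_1,v_1)$, but the proof of their Lemma 1 uses $D_{\mathcal R}(v_1,\theta_1)$. They print $f\le F$, but the proof of their Proposition 1 uses $|f|\le F$. The readings agree for the Euclidean regularizer and nonnegative losses. In general, (7) is false under either literal reading, as Appendix D shows.

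## 6 Conclusions and Limitations

The regret bounds for OSAMD follow from the three-point inequality and two telescoping sums, one for the teacher and one for the student. Inequality (6) holds for any teacher, so a better bound on pseudolabel errors transfers directly to the regret.

**Limitations.** We improve constants but not rates. As in the original analysis, the tuned stepsize depends on $V_T$, and we give no bound on the number of queries.

## Appendix A: Related Work

**Online Active Learning.** The randomized query rule, and the cancellation of its probability against the hinge loss, come from Cesa-Bianchi et al. (2006). The teacher's stepsizes come from Crammer et al. (2006). Lu et al. (2016) combined the two, and Zhou et al. (2022) extended the analysis to mirror descent with moving classifiers. Our Lemma 1 restates Lemmas 1 and 3 of Zhou et al., and its proof is a shorter arrangement of the same argument.

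**Adaptive Online Learning.** Bounds of order $V_T^{1/3}T^{2/3}$ are usually proved by holding a comparator fixed on each block of a partition (Besbes et al., 2015; Jadbabaie et al., 2015; Zhang et al., 2020). Si Salem (2026) is a recent example. Campolongo and Orabona (2021) telescope function values for implicit updates. Their bound involves the variation of the observed losses, which sampling noise can make linear in $T$ here. Kamijima et al. (2026) study deterministic composite problems with a potential that adds a weighted objective gap to a squared distance. They keep its comparator fixed over a window, whereas we minimize over the comparator in every round.

**Proximal Methods.** It is classical that a proximal step equals a gradient step with the gradient taken at the new point. Controlling its sampling bias through Lipschitz continuity is also standard; see Bertsekas (2011) for both. Lemma 2 applies these facts to OSAMD. The Moreau envelope serves as a potential in Davis and Drusvyatskiy (2019), and its Bregman form in Davis et al. (2018) and Zhang and He (2018). The closest online argument is that of Cai et al. (2025), who telescope the envelope of a fixed function to compete with its proximal points. We apply this device to the changing excess risk. Inequality (4) then shows that the proximal point is nearly optimal, and (5) accounts for the drift.

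## Appendix B: Missing Proofs

### B.1 Pseudolabel Errors

*Proof of Lemma 1.* Write $g_t:=y_t\nabla H_t(\theta_t)$, $\xi_t:=\max\{0,R-y_tH_t(v_t)\}$ and $c:=\sigma/G^2$. We claim that
$$D_{\mathcal R}(v_t,\theta_{t+1})-D_{\mathcal R}(v_t,\theta_t)\le Z_t\tau_t\big(\xi_t-\tfrac12h_t\big).\tag{8}$$
Both sides vanish unless $Z_t=1$ and $h_t>0$. In that case, (2) and the inequality $ab-b^2/2\le a^2/2$ bound the left side by
$$\tau_t\langle g_t,\theta_{t+1}-v_t\rangle-\tfrac12\|\theta_{t+1}-\theta_t\|^2\le\tau_t\langle g_t,\theta_t-v_t\rangle+\tfrac12\tau_t^2\|g_t\|_*^2 .$$
Concavity of $y_tH_t$ and $\sigma\le R$ give
$$\langle g_t,\theta_t-v_t\rangle\le y_tH_t(\theta_t)-y_tH_t(v_t)\le\xi_t-h_t.$$
Both stepsize rules give $\tau_t\|g_t\|_*^2\le h_t$, and (8) follows.

Almost surely $\tau_t\xi_t\le c\,\xi_t$, because $\xi_t=0$ under (S) and $\tau_t\le c$ under (G). If $M_t=1$, then $h_t=\sigma+|H_t(\theta_t)|$. In that case $\tau_t\ge c$, and the query probability given the past and $(x_t,y_t)$ is $\sigma/h_t$. Hence $\mathbb E[Z_t\tau_th_t]\ge c\sigma\,\mathbb EM_t$, and (8) gives
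$$\frac{c\sigma}2\,\mathbb EM_t\le\mathbb E\big[D_{\mathcal R}(v_t,\theta_t)-D_{\mathcal R}(v_t,\theta_{t+1})\big]+c\,\alpha^* .$$
By Assumption 6, $D_{\mathcal R}(v_{t+1},\theta_{t+1})-D_{\mathcal R}(v_t,\theta_{t+1})\le\gamma\|v_{t+1}-v_t\|$ for $t<T$. The bracketed terms therefore sum to at most $\epsilon_v+\gamma C_T$. Summing over $t$ and dividing by $c\sigma/2$ proves the lemma. ∎

### B.2 One Round of Self-Training

*Proof of Lemma 2.* We first show that, for every outcome,
$$\big[f_t(w_t)-f_t(u)\big]+\frac1\eta\big[D_{\mathcal R}(u,\hat w_{t+1})-D_{\mathcal R}(u,\hat w_t)\big]\le2GD\,M_t.\tag{9}$$

Suppose $M_t=0$, so that $\hat y_t=\tilde y_t=y_t$. Steps 2 and 4 then start from the same point $\hat w_t$, with $\phi=\eta f_t$ and $\phi=\eta\langle\nabla f_t(w_t),\cdot\rangle$ respectively. These functions have the same gradient at $w_t$, so (1) shows that $\hat w_{t+1}=w_t$. Now (9) follows from (2) with $\phi=\eta f_t$.

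Suppose $M_t=1$. The first summand in (9) is at most $GD$ because $f_t$ is $G$-Lipschitz. So is the second, by (2), because the linear function in step 4 is $\eta G$-Lipschitz.

It remains to pass from $f_t$ to $l_t$. Applying (2) to step 2, with comparator $\hat w_t$, gives
$$\tfrac12\|w_t-\hat w_t\|^2\le D_{\mathcal R}(\hat w_t,w_t)\le\eta G\|w_t-\hat w_t\|-\tfrac12\|w_t-\hat w_t\|^2,$$
so $\|w_t-\hat w_t\|\le\eta G$. The function $e_t:=l_t-f_t$ is $2G$-Lipschitz. It has mean zero at $u$ and at $\hat w_t$, since both points are independent of $(x_t,y_t)$. Therefore
$$\mathbb E[e_t(w_t)-e_t(u)]=\mathbb E[e_t(w_t)-e_t(\hat w_t)]\le2\eta G^2 .$$
Adding this to the expectation of (9) proves the lemma. ∎

## Appendix C: Extension to Multiclass

The multiclass algorithm of Zhou et al. uses the class with the highest teacher score as its pseudolabel. It queries with probability $\sigma/(\sigma+p_t)$, where $p_t$ is the gap between the two highest scores. In the teacher's update, in rule (G) and in Assumption 2, it replaces $y_tH_t$ by
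$$\Psi_t:=H_t^{y_t}-\max_{s\ne y_t}H_t^s,$$
which is assumed concave with (super)gradients bounded by $G$.

On an error, $p_t\le-\Psi_t(\theta_t)$, so $h_t\ge\sigma+p_t$. Thus $\tau_t\ge c$ and the query probability is at least $\sigma/h_t$. These are the only facts about erroneous rounds used in Appendix B.1. The proof of (6) does not depend on the label set, so Theorem 2 holds unchanged.

## Appendix D: The Two Misprints

These examples justify the remark in Section 5.2 and play no part in the proofs above. Both use $\mathcal K=[0,1]$, deterministic data with $y_t=1$, $v_t=1$ and $\eta=1/10$. In both, $G=D=1$ and $L=C_T=\alpha^*=0$.

**The bound on $f$ must be two-sided.** Take $\mathcal R(w)=w^2/2$, $H(\theta;x)=\theta$, $\theta_1=\sigma=R=\gamma=1$, $x_t=(-1)^t$ and $f(w;x,y)=xw-1$. The teacher never moves or errs, so $|w_{t+1}-w_t|\le\eta$. Each pair of consecutive rounds contributes regret at least $1-\eta$, for a total of at least $0.45T$ when $T$ is even. However, $f\le F$ for every $F>0$, and (7) tends to $0.2T+O(1)$ as $F\to0$.

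**The order of the arguments in $\epsilon_v$ matters.** For an integer $A\ge3$, take
$$\mathcal R(w)=\tfrac12w^2+e^{-Aw},\qquad H(\theta;x)=\theta-\tfrac12,\qquad f(w;x,y)=1-yw.$$
Let $x_t$ be constant, and set $\theta_1=\hat w_1=0$, $\sigma=1/1600$ and $T=100A$. The assumptions hold with $R=1/2$, $F=2$, $V_T=0$ and $\gamma=A+1$. Since $D_{\mathcal R}(0,1)\le3/2$, the printed order makes (7) equal to $30A+O(1)$ as $A\to\infty$.

Call round $t$ *early* if $\theta_s,\hat w_s\le1/4$ for all $s\le t$. In an early round, $\hat y_t=-1$ and $w_t\le\hat w_t$. Its regret is therefore at least $3/4$, and its query probability is at most $4\sigma$. The number $N$ of queries in early rounds thus satisfies $\mathbb EN\le4\sigma T=A/4$.

In an early round, $\mathcal R'(\theta_t)$ and $\mathcal R'(\hat w_t)$ can increase only on a query, and then by at most $1$. Since $\mathcal R'(1/4)-\mathcal R'(0)\ge A/2$, every round is early whenever $N<A/2$. By Markov's inequality this has probability at least $1/2$. The expected regret is then at least $3T/8=37.5A$, which exceeds the printed bound for large $A$.
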